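# Location of Unfaithfulness and Triangle-Free Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Spirtes showed that, given the Markov and Minimality conditions, every failure of faithfulness to a causal graph without triangles is detectable. We ask whether such a failure can also be *located*: having learned that some arrow is hidden, can one tell which? For linear Gaussian models we show that one cannot, and that the ambiguity can be total. Every nonsingular Gaussian distribution over a set **V** extends to a single Gaussian distribution whose triangle-free causal models exhibit, among them, *every* triangle-free directed acyclic graph over **V**. The proof rests on an explicit pair of models with fifteen variables. We also show that a triangle-free model with about $n^2/4$ arrows can have the same distribution as one with $O(n)$ arrows. Finally, we find a sharp threshold. Adjacencies are identifiable among triangle-free models in which the absolute coefficients of each equation sum to at most 1, and this fails for every larger bound.

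## 1. Introduction

Inference from observational data to causal structure usually relies on the Causal Markov Condition (CMC) and the Causal Faithfulness Condition (CFC). The first says that the conditional independence relations entailed by the causal graph hold. The second says that no others do. If a direct influence is exactly offset by an indirect one, the CFC fails, and a procedure that trusts it deletes a real arrow.

Zhang and Spirtes (2008) discovered that many such accidents leave a trace, in that the distribution is faithful to no directed acyclic graph (DAG) at all. Given the CMC and Minimality, only a failure that involves a *triangle*, three pairwise adjacent variables, can pass unnoticed. This invites a further question. Suppose that the graph has no triangles and that a failure has been detected. Can the lost arrows be put back?

For discrete variables there is a familiar obstacle. If one bit is a noisy exclusive-or of two independent fair bits, any of the three can be regarded as the common effect of the others (Marx et al. 2021, Section 7.1; Hourican et al. 2026). But there a variable is independent of each of two others while depending on the pair, which cannot happen in a Gaussian distribution. So the example says nothing about cancellation of pathways in a linear Gaussian model, the standard illustration of unfaithfulness.

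In that setting, existing results bound the adjacencies from both sides. The Very Conservative SGS algorithm of Spirtes and Zhang (2014) returns a subset of the true adjacencies, and may label the remaining pairs only "apparently" nonadjacent. The support of the inverse covariance matrix gives a superset (Loh and Bühlmann 2014, Ng et al. 2021). For triangle-free dynamic networks, Dimovska and Materassi (2020) give a method that either certifies its output or reports that edges are missing. Jahn et al. (2026) control false positives under very weak assumptions, and they exhibit a Gaussian distribution compatible with different adjacencies, but in that example the cancellations occur on triangles. We know of no published result that decides whether a detectable cancellation in a Gaussian DAG model can always be located.

We show that it cannot, and that all the direct causal relations among any given variables can be left open simultaneously. Section **2** fixes the framework. Section **3** presents the basic example, and Section **4** derives the general theorem from it. Section **5** gives the exact bound on causal strength under which the ambiguity disappears. Section **6** discusses the scope of the results.

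## 2. Linear Models and Detectable Unfaithfulness

### 2.1 Linear Gaussian Causal Models

All distributions below are centered Gaussian distributions with nonsingular covariance matrices. A *model* over a finite set **V** is a list of equations

$$Y=\sum_{X\text{ earlier than }Y} b_{YX}X+e_Y \qquad (Y\in\mathbf V),$$

whose errors are independent centered Gaussians with variances $\sigma_Y^2>0$. Its *graph* has the arrow $X\to Y$ exactly when $b_{YX}\neq0$. We call the model *triangle-free* if its graph is, and a *model of P* if it generates the distribution $P$. A manipulation replaces the equations of the manipulated variables by constants.

Each ordering of **V** yields exactly one model of $P$, obtained by regressing each variable on its predecessors. Hence $P$ has finitely many models. Each satisfies the CMC and, by uniqueness of regression coefficients, the following condition.

> **Minimality:** The distribution is not Markov to any graph obtained from the causal graph by deleting one or more arrows.

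Let $K$ be the *concentration matrix* of $P$, the inverse of its covariance matrix. The exponent of the density is $-\frac12\sum_Y e_Y^2/\sigma_Y^2$. Expanding it gives, for $X\neq Y$,

$$K_{XY}=-\frac{b_{YX}}{\sigma_Y^2}-\frac{b_{XY}}{\sigma_X^2}+\sum_{Z}\frac{b_{ZX}\,b_{ZY}}{\sigma_Z^2}. \tag{1}$$

Only common children of $X$ and $Y$ contribute to the sum. In a triangle-free model, therefore,

$$X\to Y\quad\text{implies}\quad K_{XY}=-b_{YX}/\sigma_Y^2\neq0. \tag{2}$$

### 2.2 Detecting and Locating a Failure

A failure of the CFC is *detectable* if the distribution is faithful to no DAG. The relevant assumption is this.

> **Triangle-Faithfulness:** Let $X,Y,Z$ be pairwise adjacent. If $X\to Y\leftarrow Z$, then $Y$ belongs to no set given which $X$ and $Z$ are independent. Otherwise $Y$ belongs to every such set.

Theorem 2 of Zhang and Spirtes (2008) states that under the CMC, Minimality and Triangle-Faithfulness, every failure of the CFC is detectable. A triangle-free model satisfies Triangle-Faithfulness vacuously. It also satisfies every strengthening that concerns only triangles, such as the $k$-Triangle-Faithfulness of Spirtes and Zhang (2014).

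Suppose the true model is triangle-free and unfaithful. We say that the failure is ***locatable*** if all triangle-free models of the distribution have the same adjacencies. This is a modest demand: the investigator is told that there are no triangles, is given the whole distribution, and is not asked for any orientation.

Zhang and Spirtes's example of a detectable cancellation gives grounds for hope. Its graph has Pill → Pregnancy → Blood Flow → Thrombosis and Pill → Thrombosis, and the two routes cancel. Number the variables 1 to 4 and let the equations be linear Gaussian. Then $K_{24}=0$, while $K_{12},K_{23},K_{14}\ne0$.

Suppose a triangle-free rival omitted the adjacency between 1 and 4. By (1) and (2) it would contain $1\to3\leftarrow4$, so 2 could not be adjacent to both 1 and 3. If 2 and 3 were nonadjacent, they would need 1 as a common child, contrary to $1\to3$. If 1 and 2 were nonadjacent, both would be parentless parents of 3 and hence independent, which they are not. So the hidden adjacency is recovered. We now show that this success does not generalize.

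## 3. A Failure That Cannot Be Located

We need a way to enlarge two rival models while keeping their distributions equal. An *expansion* of the equation for $Y$ consists of a *block* **T** of new variables and two systems of equations that generate the same distribution of $(Y,\mathbf T)$ given the parents of $Y$. (Appendix A defines systems.) The *short form* is the original equation for $Y$, followed by equations for **T**. The *long form* may place members of **T** before $Y$.

The simplest expansion is a *mediator*. Write the equation as $Y=f+g+e$, where $f$ and $g$ are linear forms, possibly zero, in disjoint sets of parents, and $e$ has variance $\sigma^2$. The mediator for $f$ has one new variable $M$:

$$\begin{aligned}
\text{long form:}&\quad M=f+e_1, &&Y=M+g+e_2;\\
\text{short form:}&\quad Y=f+g+e, &&M=\tfrac12(Y+f-g)+e_3.
\end{aligned}$$

Here $e_1,e_2$ have variance $\sigma^2/2$ and $e_3$ has variance $\sigma^2/4$. The forms agree because $e=e_1+e_2$ and $e_3=(e_1-e_2)/2$ are independent.

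**Lemma 1:** Let $\mathcal G$ and $\mathcal H$ be models of the same distribution. Choose some equations of each, and one expansion of each chosen equation, with pairwise disjoint blocks. Form $\mathcal G^*$ by replacing the chosen equations of $\mathcal G$ with their long forms, and appending the short-form equations for the blocks chosen in $\mathcal H$. Form $\mathcal H^*$ symmetrically. Then $\mathcal G^*$ and $\mathcal H^*$ are models of the same distribution, whose marginal on the old variables is unchanged.

The proof is in Appendix C. Thus a variable that transmits an influence in one model appears in the other as a mere effect.

Now consider the following graph, listed in causal order down the left half and then the right half.

| Variable | Parents | Variable | Parents |
|---|---|---|---|
| $U$ | none | $C_1$ | $B_1,B_2,C_2'$ |
| $A$ | none | $B_2'$ | $C_1',C_2'$ |
| $B_1$ | $A,U$ | $M_2$ | $C_1',C_2'$ |
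| $B_2$ | $U$ | $A'$ | $M_2,U$ |
| $C_2$ | $B_1,B_2$ | $B_1'$ | $C_1',C_2',A'$ |
| $C_1'$ | $C_2,U$ | $M_1'$ | $B_1',B_2',C_2,U$ |
| $M_1$ | $B_1,B_2$ | $M_2'$ | $C_1,C_2,A,U$ |
| $C_2'$ | $M_1,U$ | | |

Table 1: A triangle-free graph with 31 arrows

The children of $U$ form the set $\mathbf S=\{B_1,B_2,C_1',C_2',A',M_1',M_2'\}$. Every arrow has exactly one endpoint in **S**, so the graph is bipartite. Its *mirror image* is obtained by exchanging each primed variable with its unprimed counterpart. In the mirror image, the children of $U$ are the seven other variables.

There is a parameterization under which the two graphs generate the same distribution. We start from a distribution with mirror symmetry and find a weighted sum of errors of members of **S** that changes sign under the mirror. The same sum can then be written in the errors of the mirror model, at variables outside **S**. So a shift of the first group of errors by $U$ cannot be told from a shift of the second group. Four mediators remove the triangles that arise along the way. Appendix B carries this out and proves:

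**Theorem 1:** There are two models over fifteen variables that have bipartite graphs and the same distribution, and in which one variable $U$ has no parents. Each of the other fourteen variables is a child of $U$ in exactly one of the two models.

The two graphs have different adjacencies, so at least one is unfaithful. By Zhang and Spirtes's theorem the failure is detectable, but it is not locatable. Even randomizing $U$ would not decide between the models, since they agree on the distribution given $U$.

In the first model $U$ is the only parent of $B_2$, and in the second the two are nonadjacent. So the example is itself an expansion, which we call a *detour*.

**Lemma 2:** Every equation $Y=bX+e$ with $b\ne0$ has an expansion with thirteen new variables such that both forms are triangle-free, and $X$ and $Y$ are nonadjacent in the long form.

The proof is in Appendix C. A mediator also removes the arrow $X\to Y$, but its short form contains the triangle $X,Y,M$. The detour removes the arrow from one model without creating a triangle in the other.

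## 4. The Extent of the Underdetermination

To obtain many rival models of one distribution, we shall give each rival its own auxiliary variables, which all the others treat as effects. For this to create no triangles, we need the following property.

> **Attachability:** In a distribution over $\mathbf V\cup\mathbf T$, the set **T** is *attachable* to **V** if its distribution given **V** is generated by a triangle-free system in which no variable has more than one parent in **V**.

Call a DAG $D$ over **V** *compatible* with a model $\mathcal M$ over **V** if some ordering of **V** is consistent with both. Say that a model over a superset of **V** *agrees with* $\mathcal M$ if the two give the same distribution of **V** under every manipulation of members of **V**, including the null manipulation.

**Lemma 3:** Let $\mathcal M$ be a model over **V**, where $|\mathbf V|\ge2$, with concentration matrix $K$. Let $D$ be a triangle-free DAG compatible with $\mathcal M$, such that $K_{XY}\neq0$ whenever $X,Y$ are adjacent in $D$. Then there is a triangle-free model over some $\mathbf V\cup\mathbf T$, with $|\mathbf T|=O(|\mathbf V|^2)$, that agrees with $\mathcal M$, whose induced subgraph on **V** is $D$, and in whose distribution **T** is attachable to **V**.

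The proof is in Appendix C. Attachability is the difficult requirement. We add variables until a certain matrix becomes diagonal, which lets us route all dependence on **V** through separate noisy copies of its members. Detours then remove the arrows from the members to their copies. Applying the lemma to all pairs $(\mathcal M,D)$ at once gives our main result.

**Theorem 2:** Let $P$ be any distribution over **V**, where $|\mathbf V|\ge2$. There is a distribution $P^*$ over a finite superset of **V**, with marginal $P$, such that:

(a) every triangle-free model of $P$ extends, with its equations unchanged, to a triangle-free model of $P^*$;

(b) for every model $\mathcal M$ of $P$ and every triangle-free DAG $D$ compatible with $\mathcal M$, some triangle-free model of $P^*$ agrees with $\mathcal M$ and has $D$ as its induced subgraph on **V**.

In particular, the subgraphs induced on **V** by the triangle-free models of $P^*$ are exactly the triangle-free DAGs over **V**.

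The proof is in Appendix C. To see its force, begin with any triangle-free causal system over **V**, perhaps a perfectly faithful one. By (a), one can add variables that affect nothing in **V**, create no triangle, and obtain $P^*$. An investigator who knows $P^*$, and assumes the CMC, Minimality and Triangle-Faithfulness for the enlarged set, can detect that the CFC fails. But by (b) she cannot say of any pair in **V** whether it is adjacent. Nor can she exclude any account of manipulations of **V** given by a model of $P$. Every sound procedure must suspend judgment on these matters, whether it uses independence tests or the full likelihood.

This recalls the theorem of Kelly and Mayo-Wilson (2010) that causal conclusions can be forced to flip repeatedly as the sample grows. Their rival hypotheses have nearby distributions, whereas ours have the same distribution.

One might hope that the disputed arrows are always a small part of the whole graph, or that the rivals are at least of similar density. Neither is so.

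**Theorem 3:** For every $m\ge1$ there are two triangle-free models over $n=2m+15$ variables with the same distribution, one with $m^2+9m+24$ arrows and the other with $9m+24$.

The proof is in Appendix C. The first count is $n^2/4-O(n)$, which by Mantel's theorem is asymptotically the maximum for a triangle-free graph. If that model is the true one, a method that chooses a sparsest model (Raskutti and Uhler 2018, Forster et al. 2018) finds only an $O(1/n)$ fraction of the true adjacencies, even if it searches only among triangle-free graphs.

## 5. Location under a Bound on Causal Strength

Equation (1) explains why the examples are elaborate. Suppose an adjacency of one triangle-free model is missing from another. The second model must account for the entry of $K$ by common children. Of the two arrows into such a child, at least one joins a pair that is nonadjacent in the first model, which would otherwise have a triangle. The first model must account for that pair by common children in turn, and so on. Each step multiplies by a coefficient, so the process cannot sustain itself if the coefficients are small.

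Define the *strength* of a model as $\max_Y\sum_X|b_{YX}|$.

**Theorem 4:** (a) Two triangle-free models of the same distribution, each of strength at most 1, have the same adjacencies.

(b) For every $\varepsilon>0$, the models of Theorem 1 can be chosen with strength less than $1+\varepsilon$, and with all variables of unit variance.

The proof is in Appendix C. Part (a) needs no faithfulness assumption and no bound on degree. Strength depends on the units of measurement, and any units will do provided both models use the same ones. This yields a sufficient condition that refers to the distribution alone.

**Corollary:** Suppose that in some choice of units $K_{XX}\ge\sum_{Y\neq X}|K_{XY}|$ for every $X$. Then all triangle-free models of the distribution have the same adjacencies.

The proof is in Appendix C. The condition holds, for instance, for the walk-summable distributions of Malioutov et al. (2006).

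## 6. Conclusion

Assumptions about triangles suffice for detecting unfaithfulness, but no such assumption suffices for locating it. Even in linear Gaussian models known to have no triangles, a single distribution can leave open every triangle-free structure over a prescribed set of variables. Some suspension of judgment about adjacency is therefore unavoidable for a procedure that relies only on the CMC, Minimality and Triangle-Faithfulness.

These results concern what the assumptions guarantee. Like other exact cancellations, our examples have finely tuned parameters, and we make no claim about how often they are approximated in practice. Theorem 2 uses many auxiliary variables, and we do not know whether fifteen is the least number needed for a failure that cannot be located. We also leave open whether Theorem 4(a) extends to graphs that contain triangles and satisfy Triangle-Faithfulness.

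## Appendix A Basic Notions

Two vertices are ***adjacent*** if an arrow joins them. The ***induced subgraph*** on a set of vertices consists of those vertices and all arrows between them. A graph is ***bipartite*** if some set of vertices contains exactly one endpoint of every arrow. Bipartite graphs are triangle-free.

For disjoint sets **T** and **I**, a ***system*** for **T** given **I** is a list of linear equations, one for each member of **T**, whose right-hand sides involve only **I** and earlier members of **T**. The errors are centered Gaussians of positive variance, independent of one another and of **I**. The system generates a conditional distribution of **T** given **I**. Its graph has vertex set $\mathbf I\cup\mathbf T$ and no arrows into **I**. To ***append*** it to a model that contains **I** and no member of **T** is to add its equations at the end. This multiplies the density of the model by the conditional density of the system.

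## Appendix B The Fifteen-Variable Models

This appendix proves Theorem 1. Fix $\tau>0$ and $c>d>0$ with $c^2+d^2=1$. Since $c(c+d)>c^2+d^2=1$, there is a $\rho\in(0,1)$ with

$$\rho^5c\,(\rho c+d)=1. \tag{3}$$

For example, $c=4/5$ and $d=3/5$ give $\rho\approx0.98$. Put $h=\rho^3c$. Then (3) says that $1/h-\rho^2d=h$.

*Step 1: a symmetric chain.* Let $B=(B_1,B_2)^\top$, and likewise for $C,C',B'$. Let

$$Q=\begin{pmatrix}c&d\\ d&-c\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Both matrices are symmetric and orthogonal. Let $A,B_2$ be independent standard normal variables, and set

$$B_1=\rho A+e,\quad C=\rho QB+e,\quad C'=\rho JC+e,\quad B'=\rho QC'+e,\quad A'=\rho B_1'+e,$$

where each coordinate of each $e$ is a fresh error of variance $1-\rho^2$. Let $p_0$ be the density of these ten variables.

The sequence $A,B,C,C',B',A'$ is a Markov chain, and each of its terms is standard normal. The reversed sequence is also a Markov chain. Its consecutive pairs have the same distributions as those of the original, because $Q$ and $J$ are symmetric and $\operatorname{Cov}(A,B)=\operatorname{Cov}(A',B')=(\rho,0)$. Hence $p_0$ is invariant under the mirror.

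*Step 2: two reversals.* We use a standard arrow reversal (Shachter and Kenley 1989). Suppose $X=\rho f+e_X$ and $Y=\rho X+e_Y$, where $f$ is a linear form in earlier variables and both errors have variance $1-\rho^2$. Given $f$, the variance of $Y$ is $1-\rho^4$ and $\operatorname{Cov}(X,Y)=\rho(1-\rho^2)$. So the same conditional distribution is generated by

$$Y=\rho^2f+\tilde e_Y,\qquad X=\kappa(f+Y)+\tilde e_X,\qquad \kappa=\frac{\rho}{1+\rho^2},$$

with error variances $1-\rho^4$ and $(1-\rho^2)/(1+\rho^2)$. Applying this to $C_1\to C_2'$ and to $B_1'\to A'$ gives the following model of $p_0$. The last column is used in Step 3.

| $V$ | Right-hand side, without $e_V$ | $\sigma_V^2$ | $a_V$ |
|---|---|---|---|
| $A$ | $0$ | $1$ | $0$ |
| $B_1$ | $\rho A$ | $1-\rho^2$ | $\rho^2c/h$ |
| $B_2$ | $0$ | $1$ | $\rho^2d/h$ |
| $C_2$ | $\rho(dB_1-cB_2)$ | $1-\rho^2$ | $0$ |
| $C_1'$ | $\rho C_2$ | $1-\rho^2$ | $\rho^2c$ |
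| $C_2'$ | $\rho^2(cB_1+dB_2)$ | $1-\rho^4$ | $1/h$ |
| $C_1$ | $\kappa(cB_1+dB_2+C_2')$ | $(1-\rho^2)/(1+\rho^2)$ | $0$ |
| $B_2'$ | $\rho(dC_1'-cC_2')$ | $1-\rho^2$ | $0$ |
| $A'$ | $\rho^2(cC_1'+dC_2')$ | $1-\rho^4$ | $1$ |
| $B_1'$ | $\kappa(cC_1'+dC_2'+A')$ | $(1-\rho^2)/(1+\rho^2)$ | $0$ |

Table 2: A model of the symmetric chain

*Step 3: an antisymmetric sum of errors.* Regard each error in Table 2 as a linear function of the ten variables, and let $\Lambda=\sum_Va_Ve_V$. From the table,

$$\begin{aligned}
e_{A'}+\rho^2c\,e_{C_1'}&=A'-\rho^2d\,C_2'-hC_2,\\
e_{C_2'}+\rho^2c\,e_{B_1}+\rho^2d\,e_{B_2}&=C_2'-hA.
\end{aligned}$$

Now $\Lambda$ is the first line plus $1/h$ times the second. Since $1/h-\rho^2d=h$,

$$\Lambda=(A'-A)+h\,(C_2'-C_2).$$

Thus $\Lambda$ changes sign under the mirror.

*Step 4: adding $U$.* Let $\mathcal G$ be the model in which $U$ is a parentless standard normal variable and the term $\tau a_V\sigma_V^2U$ is added to each equation of Table 2. Given $U=u$, the density of the ten variables at $z$ is proportional to

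$$\prod_V\exp\!\Big(-\frac{(e_V(z)-\tau a_V\sigma_V^2u)^2}{2\sigma_V^2}\Big),$$

and so equals

$$p_0(z)\exp\!\Big(\tau u\Lambda(z)-\tfrac12\tau^2u^2\sum_Va_V^2\sigma_V^2\Big).$$

By Steps 1 and 3, the joint distribution is unchanged if we apply the mirror and also replace $U$ by $-U$. Applying this operation to the equations of $\mathcal G$ therefore gives a second model $\mathcal H$ of the same distribution.

*Step 5: removing the triangles.* In $\mathcal G$, choose mediators $M_1$ and $M_2$ in the equations for $C_2'$ and $A'$ respectively, in each case for the part that does not involve $U$. In $\mathcal H$, choose the corresponding mediators $M_1'$ and $M_2'$ in the equations for $C_2$ and $A$. By Lemma 1, $\mathcal G^*$ and $\mathcal H^*$ have the same distribution.

With $\lambda=\tau(1-\rho^4)$, the new or altered equations of $\mathcal G^*$ are

$$\begin{aligned}
M_1&=\rho^2(cB_1+dB_2)+e, & C_2'&=M_1+(\lambda/h)U+e,\\
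M_2&=\rho^2(cC_1'+dC_2')+e, & A'&=M_2+\lambda U+e,
\end{aligned}$$

with error variances $(1-\rho^4)/2$, and

$$\begin{aligned}
M_1'&=\tfrac12\big[C_2+\rho^2(cB_1'+dB_2')+(\lambda/h)U\big]+e,\\
M_2'&=\tfrac12\big[A+\rho^2(cC_1+dC_2)+\lambda U\big]+e,
\end{aligned}$$

with error variances $(1-\rho^4)/4$. So the graph of $\mathcal G^*$ is that of Table 1, and the graph of $\mathcal H^*$ is its mirror image. Q.E.D.

## Appendix C Omitted Proofs

**Proof of Lemma 1.** Insert each long form at the position of the equation it replaces, and put the appended equations last. Each right-hand side then involves only earlier variables, so both lists are models.

Let $p(w)$ be the density of the old variables. For the $k$-th expansion, let $q_k(t_k\mid w)$ be the conditional density generated by the short-form equations for its block. The conditional density generated by the long form is that of the original equation times $q_k$. So substituting the long form and appending the short-form equations both multiply the joint density by $q_k$. Both models therefore have density $p(w)\prod_kq_k(t_k\mid w)$. Q.E.D.

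**Proof of Lemma 2.** In the two models of Theorem 1, $U$ has no parents. Deleting its equation leaves two triangle-free systems that generate the same distribution of the other fourteen variables given $U$. The first contains the equation $B_2=\beta U+e$, with $\beta\ne0$ and unit error variance, and this equation may be listed first. In the second, $U$ and $B_2$ are nonadjacent.

Let $\sigma^2$ be the error variance of the given equation. Substitute $B_2=Y/\sigma$ and $U=bX/(\sigma\beta)$ in both systems. The graphs are unchanged, and the equation for $B_2$ becomes the given equation. Q.E.D.

**Proof of Lemma 3.** Let $V_1,\dots,V_n$ be an ordering consistent with $\mathcal M$ and $D$, and let $V$ be the vector of these variables. Write the equations of $\mathcal M$ as $V_j=\sum_{i<j}b_{ji}V_i+e_j$, with error variances $\sigma_j^2$.

*Step 1: installing $D$.* Put $s_j=\sigma_j^2/j$. For $i<j$, put $\gamma_{ji}=-s_jK_{ij}$ if $V_i\to V_j$ is in $D$, and $\gamma_{ji}=0$ otherwise. Introduce variables $O_{ij}$ for $i<j$, and consider the model

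$$O_{ij}=(b_{ji}-\gamma_{ji})V_i+e,\qquad V_j=\sum_{i<j}\gamma_{ji}V_i+\sum_{i<j}O_{ij}+e, \tag{4}$$

in which the errors of $V_j$ and of each $O_{ij}$ have variance $s_j$. By the hypothesis on $K$, its induced subgraph on **V** is $D$. Eliminating the $O_{ij}$ gives back the equations of $\mathcal M$, with independent errors of variance $js_j=\sigma_j^2$. So this model agrees with $\mathcal M$.

Let $\tilde K$ be its concentration matrix. If $V_i\to V_j$ is in $D$, the two have no common child, because $D$ is triangle-free and each $O$ has at most one parent. So (1) gives $\tilde K_{ij}=-\gamma_{ji}/s_j=K_{ij}$. For each pair $i<j$ that is nonadjacent in $D$, append

$$N_{ij}=V_i+(K_{ij}-\tilde K_{ij})V_j+e, \tag{5}$$

with unit error variance. By (1), the $\mathbf V\times\mathbf V$ block of the concentration matrix now equals $K$ off the diagonal.

Let **L** be the set, and $L$ the vector, of all the $O_{ij}$ and $N_{ij}$. Given $V$, the vector $L$ is Gaussian with some mean $\Gamma V$ and positive definite covariance $\Omega$. The marginal of $V$ has concentration matrix $K$, so the block just mentioned is $K+\Gamma^\top\Omega^{-1}\Gamma$. Therefore

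$$\Delta:=\Gamma^\top\Omega^{-1}\Gamma\quad\text{is diagonal.} \tag{6}$$

*Step 2: noisy copies.* Choose $\delta>0$ so small that $\Omega-\delta\Gamma\Gamma^\top$ is positive definite. Let $V$ be generated by $\mathcal M$. Let $\xi$ and $\zeta$ be centered Gaussian vectors, independent of each other and of $V$, with covariances $\delta I$ and $\Omega-\delta\Gamma\Gamma^\top$. Define new variables $\mathbf Y=\{Y_1,\dots,Y_n\}$ and a joint distribution by

$$Y=V+\xi,\qquad L=\Gamma Y+\zeta. \tag{7}$$

This distribution is nonsingular, and its marginal on $(V,L)$ is that of Step 1. We describe two models of it.

The model $\mathcal H$ consists of $\mathcal M$, then the equations $Y_i=V_i+\xi_i$, then the regressions of the members of **L**, in some order, on their predecessors. Since $L$ is independent of $V$ given $Y$, the parents of members of **L** lie in $\mathbf Y\cup\mathbf L$.

For the other model, put $\eta=L-\Gamma V=\Gamma\xi+\zeta$. The pair $(\xi,\eta)$ is independent of $V$, with $\operatorname{Cov}(\eta)=\Omega$ and $\operatorname{Cov}(\xi,\eta)=\delta\Gamma^\top$. So, given $(V,L)$, the vector $\xi$ has mean $\delta\Gamma^\top\Omega^{-1}L-\delta\Delta V$ and covariance $\delta I-\delta^2\Delta$. This covariance is positive definite by nonsingularity, and diagonal by (6). Hence

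$$Y_i=\delta\,(\Gamma^\top\Omega^{-1}L)_i+(1-\delta\Delta_{ii})V_i+e, \tag{8}$$

with errors independent of one another and of $(V,L)$. The model $\mathcal G$ consists of (4), (5) and (8).

*Step 3: expansions.* Apply Lemma 1 with the following choices:

1. In $\mathcal G$, a mediator for the term in $V_i$ in each equation for $O_{ij}$.
2. In $\mathcal G$, a mediator for the part involving $L$ in each equation (8).
3. In $\mathcal H$, a mediator for the whole linear part of each equation for a member of **L**.
4. In $\mathcal H$, a detour for each equation $Y_i=V_i+\xi_i$.

Call the members of $\mathbf V\cup\mathbf Y\cup\mathbf L$ *old*, and let **T** consist of all variables outside **V**. We show that $\mathcal G^*$ is the required model. Its equations for **V** are still those in (4), and eliminating the mediators of type 1 restores the equations for the $O_{ij}$. So it agrees with $\mathcal M$ and induces $D$ on **V**.

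*Step 4: $\mathcal G^*$ is triangle-free.* The arrows of $\mathcal G^*$ between old variables are those of $D$, the arrows $O_{ij}\to V_j$ and $V_i\to Y_i$, and the arrows into the $N_{ij}$. These form no triangle: $D$ has none, each $O_{ij}$ and $Y_i$ has one old neighbor, and the old neighbors of $N_{ij}$ are nonadjacent. Note also that no two members of $\mathbf Y\cup\mathbf L$ are adjacent.

A mediator of type 1 has its neighbors among $V_i$ and $O_{ij}$, which are nonadjacent. A mediator of type 2 or 3 has its neighbors in $\mathbf Y\cup\mathbf L$. So no mediator lies on a triangle. Finally, a variable in the $i$-th detour has its neighbors in that block together with $V_i$ and $Y_i$. The subgraph induced on this set is the graph of the short form, which is triangle-free by Lemma 2.

*Step 5: attachability.* In $\mathcal H^*$ the equations for **V** come first. The remaining equations are therefore a system that generates the distribution of **T** given **V**.

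Because of the expansions of types 3 and 4, this system has no arrow between old variables. All neighbors of a mediator are old, so no mediator lies on a triangle of the system. A triangle through a detour variable would lie in the long form of that detour, contrary to Lemma 2. So the system is triangle-free.

Members of $\mathbf Y\cup\mathbf L$ and mediators of type 3 have no parent in **V**. The mediator for $O_{ij}$, the mediator for $Y_i$, and the variables of the $i$-th detour have no parent in **V** except possibly $V_i$. So **T** is attachable. There are $O(n^2)$ old variables and $O(n^2)$ blocks, each of size at most thirteen. Q.E.D.

**Proof of Theorem 2.** Let $K$ be the concentration matrix of $P$. For each pair of distinct $X,Y\in\mathbf V$ with $K_{XY}=0$, append a variable $Z_{XY}=X+Y+e$ with unit error variance. Call the enlarged set $\mathbf V^+$ and its density $p^+$. By (1), the concentration matrix of $p^+$ has no zero entry in its $\mathbf V\times\mathbf V$ block.

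Each model $\mathcal M$ of $P$ extends by these equations to a model $\mathcal M^+$ of $p^+$. If $\mathcal M$ is triangle-free then so is $\mathcal M^+$, because the parents of $Z_{XY}$ are nonadjacent by (2).

List the finitely many pairs $(\mathcal M_k,D_k)$ described in (b). Regard $D_k$ as a DAG over $\mathbf V^+$ in which the $Z_{XY}$ are isolated. Lemma 3 applies to $\mathcal M_k^+$ and $D_k$. It gives a triangle-free model $\mathcal G_k$ over $\mathbf V^+\cup\mathbf T_k$, with density $p^+(v)\,q_k(t_k\mid v)$, and a system $\mathcal S_k$ that generates $q_k$ and witnesses attachability. Take the sets $\mathbf T_k$ to be disjoint, and let $P^*$ have density

$$p^+(v)\prod_kq_k(t_k\mid v).$$

Appending $\mathcal S_k$ to a triangle-free model that contains $\mathbf V^+$ creates no triangle. Indeed, a new triangle would contain a member of $\mathbf T_k$, and so would lie in $\mathbf T_k\cup\mathbf V^+$. That member has at most one neighbor in $\mathbf V^+$, so all three arrows would belong to $\mathcal S_k$, which is triangle-free.

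For (a), append all the $\mathcal S_k$ to $\mathcal M^+$. For (b), append to $\mathcal G_k$ all the $\mathcal S_l$ with $l\ne k$. In each case the result is a triangle-free model of $P^*$, and appending changes neither the induced subgraph on **V** nor the distribution of **V** under manipulations.

Finally, every triangle-free DAG $D$ over **V** is compatible with the model of $P$ given by an ordering consistent with $D$. Conversely, an induced subgraph of a triangle-free DAG is a triangle-free DAG. Q.E.D.

**Proof of Theorem 3.** Let $X_1,\dots,X_m$ be independent standard normal variables, and write $X$ for their sum. Add variables $Y,Z_1,\dots,Z_m,R$, and write $\bar Z=(Z_1+\dots+Z_m)/(m+1)$. Consider the models

$$\begin{aligned}
\mathcal G:&\quad Y=X+e, && Z_j=Y-X+e_j, && R=\bar Z+e';\\
\mathcal H:&\quad R=e, && Z_j=R+e_j, && Y=X+\bar Z+e'.
\end{aligned}$$

Here $e$ and the $e_j$ have variance 1, and $e'$ has variance $1/(m+1)$.

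In both models, $(Y-X,Z_1,\dots,Z_m,R)$ is independent of the $X_i$. In $\mathcal G$, the distribution of $Y-X$ given the $Z_j$ has mean $\bar Z$ and variance $1/(m+1)$. So $Y-X$ and $R$ are independent and identically distributed given the $Z_j$. Exchanging them preserves the distribution and turns $\mathcal G$ into $\mathcal H$. Hence the two models have the same distribution.

Expand the equation for $Y$ in $\mathcal G$ by the detour of Lemma 2, with the sum $X$ as its input. In each form, this replaces the input vertex by the pairwise nonadjacent vertices $X_1,\dots,X_m$, which creates no triangle. By Table 1, each form then has $7m+24$ arrows. Apply Lemma 1.

The graph of $\mathcal G^*$ consists of the long form and the $m^2+2m$ arrows $X_i\to Z_j$, $Y\to Z_j$ and $Z_j\to R$. The neighbors of $Z_j$ are pairwise nonadjacent, since the long form has no arrow between $X_i$ and $Y$. The graph of $\mathcal H^*$ consists of the graph of the short form and the $2m$ arrows $R\to Z_j$ and $Z_j\to Y$. There the neighbors of $Z_j$ are $R$ and $Y$, which are nonadjacent. So both graphs are triangle-free, with the stated numbers of arrows. Q.E.D.

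**Proof of Theorem 4.** (a) Let the models be $\mathcal G$ and $\mathcal H$. Let $F$ be the set of pairs adjacent in $\mathcal G$ but not in $\mathcal H$, and $F'$ the set of pairs adjacent in $\mathcal H$ but not in $\mathcal G$. For a set $E$ of pairs, put $w(E)=\sum_{\{X,Y\}\in E}|K_{XY}|$.

Suppose that $F\neq\emptyset$, so that $w(F)>0$ by (2). Write $b$ and $\sigma^2$ for the parameters of $\mathcal H$. By (1),

$$w(F)\le\sum_{\{X,Y\}\in F}\ \sum_{Z:\ X\to Z\leftarrow Y\text{ in }\mathcal H}\frac{|b_{ZX}|\,|b_{ZY}|}{\sigma_Z^2}.$$

Since $\mathcal G$ is triangle-free, in each term at least one of $\{X,Z\}$ and $\{Y,Z\}$ lies in $F'$. In particular $F'\ne\emptyset$. Assign each term to one such pair, say $\{X,Z\}$. By (2) the term equals $|K_{XZ}|\,|b_{ZY}|$. The terms assigned to a given arrow $X\to Z$ of $\mathcal H$ have distinct $Y$, so their total is at most

$$|K_{XZ}|\sum_{Y\neq X}|b_{ZY}|\le|K_{XZ}|\,(1-|b_{ZX}|)<|K_{XZ}|.$$

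Hence $w(F)<w(F')$. Since $F'\neq\emptyset$, the same argument with the models exchanged gives $w(F')<w(F)$, a contradiction. So $F$ is empty, and by symmetry so is $F'$.

(b) Consider the equations of $\mathcal G^*$ in Appendix B with $\tau=0$. Since $\rho<1$, $\kappa\le\frac12$ and $c+d\ge1$, the absolute coefficients of each equation sum to at most $c+d$. The four mediators have variance $(1+\rho^4)/2$, and all other variables have variance 1.

As $d\to0$ we have $c+d\to1$. Also $\rho\to1$, because (3) gives $\rho^5\ge1/(c(c+d))$. So for small $d>0$, the strength after standardizing the variables is less than $1+\varepsilon$. With $d$ fixed, this strength is continuous in $\tau$, so the bound persists for small $\tau>0$. The mirror model has the same strength. Q.E.D.

**Proof of the Corollary.** Work in the given units. Take any model of the distribution, and let $Y$ be its last variable. Its coefficients are $-K_{XY}/K_{YY}$, whose absolute values sum to at most 1. The remaining variables have concentration matrix $K'_{XZ}=K_{XZ}-K_{XY}K_{YZ}/K_{YY}$, and

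$$\sum_{Z\ne X,Y}|K'_{XZ}|\le\big(K_{XX}-|K_{XY}|\big)+\frac{|K_{XY}|}{K_{YY}}\big(K_{YY}-|K_{XY}|\big)=K'_{XX}.$$

So $K'$ satisfies the same hypothesis. By induction every model of the distribution has strength at most 1, and Theorem 4(a) applies. Q.E.D.
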